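# Critical Step Sizes for Mann-Type Algorithms in Reflexive Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

Ceng, Gupta and Ansari solve a system of variational inequalities by means of the step $\Pi_C(I-\tau A)$, where $A$ is $\delta$-strongly accretive and $\zeta$-strictly pseudo-contractive with $\delta+\zeta>1$. We study how far this condition can be relaxed, uniformly over reflexive smooth Banach spaces and their sunny nonexpansive retracts. For the unprojected step, their contraction constant is optimal. For the projected step and $\delta+\zeta\le1$, we determine the largest admissible step size up to an absolute factor. Finally, we consider $\delta$-strongly accretive, $L$-Lipschitz mappings. The Hilbert space range $\tau<2\delta/L^2$ remains valid in all these spaces if $\delta/L=\cos(\pi/m)$ for an integer $m\ge3$. It fails in dimension five for every sufficiently small $\delta/L$.

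## 1 Introduction and Formulation

Let $X$ be a real reflexive smooth Banach space with normalized duality mapping $j$. Let $C\subseteq X$ be nonempty, closed and convex, and let $\Pi_C$ be a sunny nonexpansive retraction onto $C$. Ceng, Gupta and Ansari [4] reduce a system of two variational inequalities to the fixed point problem for the nonexpansive mapping $G=\Pi_C(I-\lambda B_1)\Pi_C(I-\mu B_2)$. Their implicit algorithm is

$$x_t=W_tx_t,\qquad W_t=tG+(1-t)\Pi_C(I-\theta_tA)G,\qquad t,\theta_t\in(0,1). \tag{1.1}$$

Their explicit algorithm uses the same projected step.

For $A:C\to X$ and $x,y\in C$, write $h=x-y$ and $w=Ax-Ay$. We consider two classes of mappings, defined by requiring for all $x,y$ that

$$\mathcal P(\delta,\zeta):\quad \langle w,j(h)\rangle\ge\delta\|h\|^2,\qquad \zeta\|h-w\|^2\le\langle h-w,j(h)\rangle, \tag{1.2}$$

$$\mathcal L(\delta,L):\quad \langle w,j(h)\rangle\ge\delta\|h\|^2,\qquad \|w\|\le L\|h\|. \tag{1.3}$$

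Here $\delta,\zeta\in(0,1)$ in (1.2), and $0<\delta<L$ in (1.3). Put

$$\rho=\sqrt{\frac{1-\delta}{\zeta}},\qquad \sigma=\frac{\delta\zeta}{(1-\delta)(1-\zeta)}.$$

If $A\in\mathcal P(\delta,\zeta)$, then $I-A$ is $\rho$-Lipschitz, and hence

$$\operatorname{Lip}(I-\tau A)\le1-\tau+\tau\rho,\qquad 0<\tau\le1. \tag{1.4}$$

This is the estimate in [4, Proposition 4.2.1]; see also [3]. It gives a contraction exactly when $\delta+\zeta>1$.

For either class, let $M(\tau)$ be the supremum of $\operatorname{Lip}\big(\Pi_C(I-\tau A)\big)$ over all $X$, $C$ and $A$ as above. We call $\sup\{\tau>0:M(\tau)<1\}$ the *critical step size*, and denote it by $\tau_{\mathcal P}(\delta,\zeta)$ or $\tau_{\mathcal L}(\delta,L)$.

In Hilbert spaces, the range $\tau<2\delta/L^2$ goes back to Zarantonello [13] and underlies Yamada's hybrid steepest-descent method [12]. In 2-uniformly smooth spaces, Xu's inequality [11] gives a range that depends on the space. In $L^p$ with $p\ge2$, for example, it is $\tau<2\delta/((p-1)L^2)$. Liu [8] found steps independent of the space that contract the distance to a solution, but such an estimate does not control the composition with $G$.

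The closest earlier result is due to Davydov, Jafarpour, Proskurnikov and Bullo [6]. For mappings defined on all of $\mathbb R^n$, with any norm, they bound $\operatorname{Lip}(I-\tau A)$ by $e^{-\delta\tau}+e^{L\tau}-1-L\tau$. This allows steps up to $(2-o(1))\delta/L^2$ as $\delta/L\to0$. It does not decide whether the full Hilbert space range is valid.

We prove the following.

- The constant in (1.4) is optimal for all parameters (Example 3.1).
- If $\delta+\zeta\le1$, then $\sigma/40\le\tau_{\mathcal P}\le2\sigma/(1+\sigma)$ (Theorem 3.2).
- One always has $12\delta/(7L^2)\le\tau_{\mathcal L}\le2\delta/L^2$. The upper bound is attained if $\delta/L=\cos(\pi/m)$ with $m\ge3$, and is not attained if $\delta/L$ is sufficiently small (Theorem 3.1).

All counterexamples are finite-dimensional, uniformly convex and 2-uniformly smooth. We do not determine the critical step sizes exactly for all parameters.

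## 2 Some Basic Results

**Lemma 2.1.** [2, 9] *For $w\in X$ and $z\in C$, one has $z=\Pi_Cw$ if and only if $\langle w-z,j(c-z)\rangle\le0$ for all $c\in C$.*

We first reduce the problem to linear operators, without assuming that $C$ has interior points. The proof adapts Lindenstrauss's linearization of retractions [7] and the usual smoothing by convolution [1].

**Proposition 2.1.** *For either class, $M(\tau)=\sup\|I-\tau B\|$, where $B$ ranges over the bounded linear operators of that class on reflexive smooth spaces.*

*Proof.* Denote the right side by $M_0$. Clearly $M_0\le M(\tau)$. Conversely, fix $A$ and two distinct points of $C$. After a translation they are $0$ and $x$. The smallest closed subspace containing $x$ and invariant under $\Pi_C$ and $A\Pi_C$ is separable, so we may assume that $X$ is separable.

Choose $\{c_i\}_{i\ge1}$ dense in $C$, and put $e_i=2^{-i}c_i/(1+\|c_i\|)$ and $Y=\overline{\operatorname{span}}\,C$. Then $\sum\xi_ie_i\in C$ whenever all $\xi_i\in[0,1]$.

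*Step 1: a linear projection onto $Y$.* Let $c=\frac12\sum e_i$ and $w\in X$. The sequence $u_n=n(\Pi_C(c+w/n)-c)$ is bounded, so it has a weak cluster point $u\in Y$. If $h\in\operatorname{span}\{e_i\}$, then $c-h/n\in C$ for large $n$, and nonexpansiveness gives $\|h+u_n\|\le\|h+w\|$. By passage to the limit and homogeneity,

$$\|h+su\|\le\|h+sw\|\qquad(h\in Y,\ s\in\mathbb R).$$

Thus $\|u\|\le\|w\|$. Differentiation at $s=0$ gives $\langle u,j(h)\rangle=\langle w,j(h)\rangle$ for all $h\in Y$. These equations determine $u\in Y$ uniquely. Hence $Qw=u$ defines a linear projection of norm one onto $Y$, and $\Pi_CQ=\Pi_C$ by Lemma 2.1.

Let $K(h)$ be the closed convex set of vectors $w$ satisfying (1.2), or (1.3), respectively. The properties of $Q$ show that $QK(h)\subseteq K(h)$ for $h\in Y$.

*Step 2: an averaged derivative.* Fix $\varepsilon\in(0,1)$. Put $a_0=(1-\varepsilon)x$ and $a_i=\varepsilon e_i$ for $i\ge1$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[0,1]$, and set

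$$Z=\sum_{i\ge0}\xi_ia_i\in C,\qquad Z_i=Z-\xi_ia_i,\qquad F=QA\Pi_C.$$

The derivative of $h\mapsto\mathbb E F(Z+h)$ in the direction $a_i$ is

$$\mathbb E\,[F(Z_i+h+a_i)-F(Z_i+h)],$$

which is continuous in $h$. Since $F$ is Lipschitz,

$$Bh=\lim_{s\to0^+}s^{-1}\,\mathbb E\,[F(Z+sh)-F(Z)]$$

defines a bounded linear mapping on $\operatorname{span}\{a_i\}$.

For $h$ in this span, the probability that $Z+sh\in C$ tends to one. On that event the difference quotient lies in $K(h)$, and it is bounded everywhere. Hence $Bh\in K(h)$. Since $j$ is norm-to-weak* continuous, the extension of $B$ to $Y$ belongs to the given class.

Therefore $\|a_0-\tau Ba_0\|\le M_0\|a_0\|$. As $\varepsilon\to0$, we have $Ba_0\to Q(Ax-A0)$. Consequently

$$\|\Pi_C(x-\tau Ax)-\Pi_C(-\tau A0)\|\le\|x-\tau Q(Ax-A0)\|\le M_0\|x\|.\qquad\square$$

For a linear operator $B$ in either class, differentiating $\|e^{-tB}h\|^2$ gives

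$$\|e^{-tB}\|\le e^{-\delta t},\qquad t\ge0. \tag{2.1}$$

Part (a) of the next result refines the comparison with the exponential in [6]. Part (b) is a one-sided relative of the Bernstein–Szegő inequality and of Sinclair's theorem on hermitian elements [10].

**Proposition 2.2.** *Let $B$ be a linear operator on any Banach space, satisfying $\|B\|\le L$ and (2.1).*

(a) *For $\tau>0$,*

$$\|I-\tau B\|\le e^{-\delta\tau}+\frac{L^2}{\delta^2}\big(\delta\tau-1+e^{-\delta\tau}\big).$$

*The right side is less than one if $\tau\le2\delta/(L^2+\delta^2/3)$.*

(b) *If $\delta/L=\cos(\pi/m)$ for an integer $m\ge3$, then $\|I-2\delta L^{-2}B\|\le1$.*

*Proof.* By scaling, assume that $L=1$.

(a) The estimate follows from

$$I-\tau B=e^{-\tau B}-\int_0^\tau(\tau-t)B^2e^{-tB}\,dt.$$

With $u=\delta\tau$, the bound is less than one exactly when $u/(1-e^{-u})<1+\delta^2$. If $u\le2\delta^2/(1+\delta^2/3)$, then

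$$\frac{u}{1-e^{-u}}=\frac u2+\frac u2\coth\frac u2<1+\frac u2\Big(1+\frac u6\Big)\le1+\delta^2.$$

(b) Put $\varphi=\pi/m$, $\omega=\sin\varphi$ and $N=(B-\delta I)/\omega$. Then $\|e^{-sN}\|\le1$ for $s\ge0$. The operators $R(\psi)=(\cos\psi)I+(\sin\psi)N$ satisfy

$$R(0)=I,\quad R(\varphi)=B,\quad R(2\varphi)=2\delta B-I,\quad R(\psi+\pi)=-R(\psi).$$

For integers $k\ge0$ and real $s\ge0$, define

$$\psi_k(s)=s+(2-k)\varphi,\qquad F_k(s)=B^ke^{-sN}R(\psi_k(s)).$$

Direct computation gives

$$\begin{aligned}F_k'(s)&=-\sin\psi_k(s)\,B^ke^{-sN}(I+N^2),\\ F_{k+1}(s)-F_k(s)&=\omega\sin(\psi_k(s)-\varphi)\,B^ke^{-sN}(I+N^2).\end{aligned} \tag{2.2}$$

The functions $F_k$ are uniformly bounded and have a common Lipschitz constant. Moreover, $\|F_k(s)\|\le1$ whenever $\psi_k(s)\equiv0$ or $\varphi\pmod\pi$.

Suppose that $\Gamma=\sup_{k,s}\|F_k(s)\|>1$. Consider any $(k,s)$ with $\|F_k(s)\|\ge(1+\Gamma)/2$. We choose a point $s_1$ with $\psi_k(s_1)\in\pi\mathbb Z$ as follows.

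- If $\psi_k(s)\bmod\pi\in(\varphi,\pi)$, take the nearest such point to the right of $s$.
- If $\psi_k(s)\bmod\pi\in(0,\varphi)$, take the nearest such point to the left of $s$.

In the second case, $s_1>-\varphi$. Also, $s_1$ is an integer multiple of $\varphi$, because $\pi=m\varphi$. Thus $s_1\ge0$ in both cases. This is where the integrality of $m$ is needed.

Every point with $\psi_k\equiv\varphi\pmod\pi$ is likewise a multiple of $\varphi$. It is therefore either at most $-\varphi$, or a point of $[0,\infty)$ where $\|F_k\|\le1$. By the common Lipschitz bound, its distance from $s$ is bounded below, independently of $(k,s)$. Hence

$$a(u)=\frac{\sin\psi_k(u)}{\omega\sin(\psi_k(u)-\varphi)}$$

is bounded between $s$ and $s_1$, independently of $(k,s)$. It has the sign of $s_1-s$ there.

It follows that $v(u)=\exp(-\int_s^ua)$ decreases from $1$ as $u$ moves from $s$ to $s_1$, and that $v(s_1)\ge p$ for a fixed $p>0$. By (2.2), $(vF_k)'=v'F_{k+1}$. Thus

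$$F_k(s)=v(s_1)F_k(s_1)-\int_s^{s_1}v'(u)F_{k+1}(u)\,du,$$

which gives $\|F_k(s)\|\le p+(1-p)\Gamma$. We obtain the contradiction

$$\Gamma\le\max\{(1+\Gamma)/2,\ p+(1-p)\Gamma\}<\Gamma.$$

Therefore $\|2\delta B-I\|=\|F_0(0)\|\le1$. $\square$

**Remark 2.1.** By Proposition 2.1, $M$ is convex and continuous, with $M(0)=1$. Since $\mathcal P(\delta,\zeta)\subseteq\mathcal L(\delta,1+\rho)$, Proposition 2.2(a) gives $M(\tau)<1$ for small $\tau>0$ in both classes. Hence $M<1$ strictly between zero and the critical step size. Also, $M(\tau)\le1$ exactly when $\tau$ does not exceed the critical step size.

For $\zeta$ near one, we need an expansion with nonnegative coefficients.

**Lemma 2.2.** *Let $0<\tau\le1/40$ and $\Lambda=1/(20\tau^2)$. Put $t_k=(k+1)/4$ and $g_k(z)=z^ke^{t_k(1-z)}$. There are $c_k\ge0$ with $\sum c_k=1$ such that*

$$\Phi(z):=(1+\Lambda)(1-\tau+\tau z)-\Lambda e^{\tau(z-1)}=\sum_{k\ge0}c_kg_k(z),$$

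*uniformly for $|z|\le1.1$, and also at $z=3$.*

*Proof.* We use the Abel–Lagrange series [5]

$$e^{yu}=\sum_{k\ge0}\frac{y(y+k)^{k-1}}{k!}(ue^{-u})^k.$$

It converges locally uniformly for $y\in\mathbb C$ and $u$ in the component of $\{|ue^{-u}|<1/e\}$ containing zero. This component contains the disc $|u|\le0.275$ and the interval $[0,3/4]$. Taking $u=z/4$ and $y=1+4s$, we get

$$e^{s(z-1)}=\sum_k a_kp_k(s)g_k(z),$$

where

$$a_k=\frac{t_k^{k-1}e^{-t_k}}{4\,k!},\qquad p_k(s)=e^{-s}(1+4s)(1+s/t_k)^{k-1}.$$

Use this identity at $s=0$ and $s=\tau$, together with its derivative at $s=0$. The required expansion follows, with

$$c_k/a_k=1+\tau p_k'(0)-\Lambda\big(p_k(\tau)-1-\tau p_k'(0)\big).$$

Since $p_0(s)=e^{-s}$, we have $c_0/a_0\ge1-\tau-1/40>0$. For $k\ge1$ and $0\le s\le\tau$, put $b=4/(1+4s)$. Then

$$0\le(\log p_k)'\le b+3\le7,\qquad(\log p_k)''\le-b^2.$$

Hence $p_k''\le(6b+9)p_k\le33e^{7/40}<40$, and Taylor's formula gives $c_k\ge0$. Finally, $\sum c_k=\Phi(1)=1$. $\square$

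The last lemma converts scalar inequalities into counterexamples, by the standard renorming of a bounded semigroup.

**Lemma 2.3.** *Let $B$ be a real $n\times n$ matrix, and let $a\in\mathbb R$ and $L,\delta>0$ satisfy $a+L>\delta$. Suppose that*

$$\mathcal S=\{L^{-k}(B-aI)^ke^{-t(B-\delta I)}:k=0,1,\dots,\ t\ge0\}$$

*is bounded. Suppose also that a vector $v$ and a linear functional $\ell$ satisfy*

$$\sup_{T\in\mathcal S}|\ell(Tv)|\le1<\ell((I-\tau B)v).$$

*Then some $n$-dimensional subspace of some $\ell_p^N$, $2\le p<\infty$, carries a $\delta$-strongly accretive linear operator $A$ with $\|A-aI\|\le L$ and $\|I-\tau A\|>1$.*

*Proof.* Define $\|x\|=\sup_{T\in\mathcal S}\max\{|\ell(Tx)|,\varepsilon\|Tx\|_2\}$, with $\varepsilon>0$ so small that $\|v\|\le1$. Every member of $\mathcal S$ has norm at most one, while $\|I-\tau B\|>1$.

Choose $\gamma>\delta$ with $|\gamma-a|<L$, and put $A=(1-\varepsilon')B+\varepsilon'\gamma I$ with $\varepsilon'>0$ small. Then $\|e^{-tA}\|\le e^{-\delta't}$ for some $\delta'>\delta$. Thus, for some $s>0$,

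$$\|A-aI\|<L,\qquad\|I-\tau A\|>1,\qquad\|I-sA\|<1-\delta s.$$

These strict inequalities persist for a sufficiently close norm of the form $(\sum_{i\le N}|\ell_i(x)|^p)^{1/p}$. The third one implies $\delta$-strong accretivity. $\square$

## 3 Critical Step Sizes and Counterexamples

We begin by showing that the unprojected estimate (1.4) cannot be improved.

**Example 3.1.** For $p\ge2$, give $\mathbb R^2$ the norm

$$\|x\|=\Big(\frac{|x_1+x_2|^p+|x_1-x_2|^p}{2}\Big)^{1/p}.$$

Let $C=\mathbb R\times\{0\}$ and $\Pi_Cx=(x_1,0)$. Since $\rho>1-\delta$, there is $b_p>0$ with $\|(1-\delta,b_p)\|=\rho$. Define $A(s,0)=s(\delta,-b_p)$. As $j(1,0)=(1,0)$, both conditions in (1.2) hold with equality.

When $p\to\infty$, the norm tends to $|x_1|+|x_2|$, and $b_p\to\rho-(1-\delta)$. Therefore

$$\operatorname{Lip}(I-\tau A)=\|(1-\tau\delta,\tau b_p)\|\longrightarrow1-\tau+\tau\rho\qquad(0<\tau\le1).$$

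In particular, if $\delta+\zeta<1$, no step size makes $I-\tau A$ nonexpansive in all these spaces.

The projected step behaves differently.

**Theorem 3.1.** *Let $0<\delta<L$.*

(a) *One has*

$$\max\Big\{\frac{2\delta}{L^2+\delta^2/3},\ \frac{12\delta}{7L^2}\Big\}\le\tau_{\mathcal L}(\delta,L)\le\frac{2\delta}{L^2}.$$

(b) *If $\delta/L=\cos(\pi/m)$ for an integer $m\ge3$, then $\tau_{\mathcal L}(\delta,L)=2\delta/L^2$.*

(c) *There is $\delta_0>0$ such that $\tau_{\mathcal L}(\delta,L)<2\delta/L^2$ whenever $\delta/L<\delta_0$. This is witnessed by a linear operator on a five-dimensional subspace of some $\ell_p^N$, $2\le p<\infty$.*

*Proof.* Assume that $L=1$, and write $\delta=\cos\varphi$ and $\omega=\sin\varphi$, with $0<\varphi<\pi/2$.

(a), (b) Multiplication by $e^{i\varphi}$ in the Euclidean plane gives the upper bound. Propositions 2.1 and 2.2, with Remark 2.1, give (b) and the first lower bound. This lower bound is at least $12\delta/7$ if $\delta\le\cos(\pi/4)$.

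Otherwise, choose $m\ge4$ with $\cos(\pi/m)\le\delta<\cos(\pi/(m+1))$. The class shrinks as $\delta$ increases, so (b) gives $\tau_{\mathcal L}\ge2\cos(\pi/m)$. The ratio $\cos(\pi/m)/\cos(\pi/(m+1))$ exceeds $0.87$ for $m=4,5$, and exceeds $\cos(\pi/6)$ for $m\ge6$. In each case it exceeds $6/7$.

(c) We perturb the plane rotation by adding three eigenvalues.

*Step 1: the rotation.* For entire functions $f$ that are real on $\mathbb R$, put

$$E(f)=-\operatorname{Re}\big(e^{-2i\varphi}f(e^{i\varphi})\big).$$

Let $f_{k,t}(z)=z^ke^{-t(z-\delta)}$ for integers $k\ge0$ and real $t\ge0$, and let $f_*(z)=1-2\delta z$. Then

$$E(f_*)=1,\qquad E(f_{k,t})=-\cos((k-2)\varphi-\omega t).$$

Call $(k,t)$ a *contact point* if $E(f_{k,t})=\pm1$. Put $t_0=(\pi-2\varphi)/\omega=2\delta+O(\delta^3)$. Then $(0,t_0)$ is a contact point with value $+1$, and $(2,0)$ is one with value $-1$.

All contact points are given by

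$$\omega t\equiv(k-2)\pi/2-(k-2)\arcsin\delta\pmod\pi.$$

For fixed $k$ and $\delta\to0^+$, each of the other contact points therefore satisfies

$$t\ge3,\qquad\text{or}\qquad k\text{ is odd and }t=\pi/2+o(1). \tag{3.1}$$

Indeed, for even $k\ge4$, the solution near zero is negative.

*Step 2: the perturbation.* Let $z_1=r$ and $z_{2,3}=re^{\pm i\pi/3}$, where $r$ is near one. Denote the second divided difference at these points by

$$\Delta(f)=\sum_i\frac{f(z_i)}{\prod_{l\ne i}(z_i-z_l)}.$$

With $q(z)=z^2-2\delta z+1$, define the real-valued quantities

$$H(f)=\Delta\Big(\frac{1+3\delta z+\delta^2z^2}{q(z)}f(z)\Big),\qquad h(k,t)=H(f_{k,t}).$$

In the limiting case $r=1$, $\delta=0$, we have $H(f_*)=1/2$ and

$$h(k,t)=\frac12e^{-t}-\frac2{\sqrt3}e^{-t/2}\sin\Big(\frac{k\pi}3-\frac{\sqrt3\,t}2\Big).$$

This function is 6-periodic in $k$. At $t=\pi/2$, its values for $k=1,3,5$ are $0.266\ldots$, $-0.410\ldots$ and $0.456\ldots$. Also, $|h(k,t)|<0.3$ for $t\ge3$.

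For general $r$, the function $r^{-k}h(k,t)$ is 6-periodic in $k$. By continuity, we can fix $r<1$ so that, at $\delta=0$, we have $H(f_*)>0.49$ and

$$|h(k,\pi/2)|\le0.46\quad(k\text{ odd}),\qquad|h(k,t)|\le0.46\quad(t\ge3).$$

For small $\delta$ there is a bound $|h(k,t)|\le C_0r^ke^{-rt/4}$, with $C_0$ independent of $\delta$. Moreover, $h$ converges uniformly in $(k,t)$ as $\delta\to0$. The exponential bound handles all large $k$, and (3.1) handles the finitely many remaining $k$. Thus, for small $\delta>0$,

$$|h(k,t)|\le0.47<H(f_*) \tag{3.2}$$

at every contact point other than $(0,t_0)$ and $(2,0)$.

*Step 3: the two remaining contact points.* Since $f_*=q-z^2$ and $H(q)=\delta^2$,

$$-h(2,0)=H(f_*)-\delta^2<H(f_*). \tag{3.3}$$

Next let $g(t)=h(0,t)$ and $D(t)=\Delta(e^{-tz})=t^2/2+O(t^3)$. Then

$$y(t):=g''(t)+\omega^2g(t)=e^{\delta t}\big(D-3\delta D'+\delta^2D''\big)(t).$$

In particular, $y(\delta u)=\delta^2(u^2/2-3u+1)+O(\delta^3)$ for bounded $u$.

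We have $\cos\omega t_0=1-2\delta^2$ and $\omega^{-1}\sin\omega t_0=2\delta$, and also $(1-2\delta^2)g(0)+2\delta g'(0)=H(f_*)$. Variation of constants gives

$$\begin{aligned}h(0,t_0)-H(f_*)&=\frac1\omega\int_0^{t_0}\sin(\omega(t_0-t))\,y(t)\,dt\\&=\delta^4\int_0^2(2-u)\Big(\frac{u^2}2-3u+1\Big)du+O(\delta^5)\\&=-\frac43\delta^4+O(\delta^5).\end{aligned} \tag{3.4}$$

*Step 4: the norm.* Fix a sufficiently small $\delta>0$. By (3.2)–(3.4), there is $\gamma$ with

$$\max\{0.47,\ h(0,t_0),\ -h(2,0)\}<\gamma<H(f_*).$$

Put $\Psi=(1-\varepsilon)E+\varepsilon H/\gamma$. Then $\Psi(f_*)>1$ for every $\varepsilon\in(0,1)$.

The sets $\{h\ge\gamma\}$ and $\{h\le-\gamma\}$ are compact. On the first, $E(f_{k,t})<1$, and on the second, $E(f_{k,t})>-1$. Hence, for small $\varepsilon$,

$$|\Psi(f_{k,t})|\le1\qquad\text{for all }k,t.$$

On the real space $\mathbb C\oplus\mathbb R\oplus\mathbb C$, take $B=\operatorname{diag}(e^{i\varphi},r,re^{i\pi/3})$ and $v=(1,1,1)$. Then $\Psi(f)=\ell(f(B)v)$ for a real linear functional $\ell$. The operators $f_{k,t}(B)$ are Euclidean nonexpansive, since $\delta<r/2$. Lemma 2.3, with $a=0$ and $\tau=2\delta$, gives $M(2\delta)>1$. Remark 2.1 completes the proof. $\square$

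We now return to the class used in [4].

**Theorem 3.2.** *Let $\delta,\zeta\in(0,1)$ and $\delta+\zeta\le1$. Then*

$$\frac{\sigma}{40}\le\tau_{\mathcal P}(\delta,\zeta)\le\frac{2\sigma}{1+\sigma}.$$

*The ratio of $\tau_{\mathcal P}$ to the upper bound tends to one as $\rho\to\infty$. If $\delta+\zeta=1$, then $\tau_{\mathcal P}=1$.*

*Proof.* In the Euclidean plane, multiplication by

$$a=\delta+i\sqrt{\rho^2-(1-\delta)^2} \tag{3.5}$$

belongs to $\mathcal P(\delta,\zeta)$. For $\tau>0$, we have $|1-\tau a|<1$ exactly when

$$\tau<\frac{2\delta}{\rho^2+2\delta-1}=\frac{2\sigma}{1+\sigma}.$$

This proves the upper bound. The limit assertion follows from Theorem 3.1(a) with $L=1+\rho$. If $\delta+\zeta=1$, then $\sigma=1$ and $M(1)\le\rho=1$, so $\tau_{\mathcal P}=1$ by Remark 2.1.

For the lower bound, put $\eta=1-\zeta$. Then $\delta\le\eta$, $\rho\ge1$ and $\sigma\le\delta/\eta$. If $\eta\ge1/12$, Theorem 3.1(a) with $L=2\rho$ gives

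$$\tau_{\mathcal P}\ge\frac{3\delta}{7\rho^2}=\frac37\eta\sigma\ge\frac{\sigma}{28}.$$

Now let $\eta<1/12$, and put $\tau=\delta/(40\eta)$, so that $\sigma/40\le\tau\le1/40$. It suffices to prove that $\|I-\tau B\|\le1$ for every linear $B\in\mathcal P(\delta,\zeta)$. Set $S=I-B$, and note that $\|S\|^2\le1/\zeta<12/11$.

Suppose that $\|x\|=1$ and $\|x-\tau Bx\|>1$. Since $x-\tau Bx=(1-\tau)x+\tau Sx$, we have $\|Sx\|>1$. For $u(t)=e^{tB}x$ and $t\ge0$, (2.1) implies $\|Su(t)\|\ge\|Sx\|>1$. Strict pseudo-contractivity now gives

$$\frac d{dt}\|u\|^2=2\langle Bu,j(u)\rangle\le2\|u\|^2-2\zeta\|Su\|^2\le2(\|u\|^2-\zeta).$$

Thus $\|u(t)\|^2\le\zeta+\eta e^{2t}$.

In the notation of Lemma 2.2, $g_k(S)x=S^ku(t_k)$. We use the elementary bounds

$$1-\zeta^k\le k\eta,\qquad k-1\le2e^{-2}e^{2t_k},\qquad1/\zeta<3/e.$$

They yield

$$\begin{aligned}\|g_k(S)x\|^2&\le\zeta^{-k}(\zeta+\eta e^{2t_k})\\&\le1+\eta\zeta^{-k}(k-1+e^{2t_k})\\&\le1+(e+2/e)\,\eta\,g_k(3).\end{aligned}$$

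Since $\|S\|<1.1$, we may substitute $S$ into the expansion of Lemma 2.2. Also, $\Phi(3)\le1+2\tau-2\Lambda\tau^2<1$ and $e+2/e<7/2$. Convexity of the squared norm gives $\|\Phi(S)x\|^2\le1+7\eta/2$, and hence

$$\|\Phi(S)x\|\le1+\tfrac74\eta.$$

On the other hand, $\Phi(S)=(1+\Lambda)(I-\tau B)-\Lambda e^{-\tau B}$ and $\Lambda\delta\tau=2\eta$. Therefore

$$\|\Phi(S)x\|\ge1+\Lambda(1-e^{-\delta\tau})\ge1+2\eta\Big(1-\frac{\delta\tau}2\Big)>1+\tfrac74\eta.$$

This contradiction proves the theorem. $\square$

**Remark 3.1.** In deriving (1.4), strict pseudo-contractivity is used only through the bound $\operatorname{Lip}(I-A)\le\rho$. That bound and strong accretivity do not suffice for Theorem 3.2, with any absolute constant in place of $1/40$.

Take $\delta\le1/6$ and $\zeta=(1-\delta)/(1+\delta)^2$. Then $\rho=1+\delta$ and $\sigma=1/(3+\delta)$, so $\tau_{\mathcal P}>1/130$. Choose a $2\times2$ matrix $S$ with $S^2=0$, and $v,\ell$ with

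$$\ell(v)=1-3\delta^2,\qquad\ell(Sv)=1+\delta.$$

Lemma 2.3 applies with $B=I-S$, $a=1$, $L=\rho$ and $\tau=3\delta$. Indeed, the conditions for $k\ge1$ are immediate. For $k=0$, they follow from

$$e^{(1-\delta)t}-\big(1-3\delta^2+(1+\delta)t\big)\ge(t-3\delta)^2/3\ge0.$$

Finally, $\ell((I-3\delta B)v)=1+9\delta^3>1$. Under the weaker hypotheses, the critical step size is therefore less than $3\delta$.

We conclude with two consequences for the algorithms.

**Corollary 3.1.** *Fix $\delta,\zeta\in(0,1)$. Equation (1.1) has a unique solution for all $X$ and $C$ as in Section 1, all nonexpansive $G:C\to C$, all $A\in\mathcal P(\delta,\zeta)$ and all $t,\theta_t\in(0,1)$ if and only if $\delta+\zeta\ge1$.*

*If $\delta+\zeta<1$, it has a unique solution whenever $\theta_t<\sigma/40$. It can have no solution, in the Euclidean plane, whenever $(1-t)\theta_t>2\sigma/(1+\sigma)$.*

*Proof.* In the positive cases, $W_t$ is a contraction by (1.4) or Theorem 3.2.

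In the negative case, let $C=\mathbb C$ and $Ax=ax+1$, with $a$ given by (3.5). Put $g=(1-(1-t)\theta_ta)^{-1}$, so that $|g|<1$. Take $B_1x=(1-g)x$, $B_2=0$ and $\lambda=1$. Then $B_1$ is $\alpha$-inverse-strongly monotone with

$$\alpha=\frac{\operatorname{Re}(1-g)}{|1-g|^2}>\frac12,$$

so the usual restriction $\lambda<2\alpha$ holds. The mapping $Gx=gx$ has the fixed point zero, but $W_tx=x-(1-t)\theta_t$ has none. $\square$

**Corollary 3.2.** *Let $X$ and $C$ be as in Section 1, let $A\in\mathcal L(\delta,L)$, and let $G:C\to C$ be nonexpansive. The iteration*

$$x_{n+1}=\Pi_C(I-\tau A)Gx_n$$

*converges linearly if $0<\tau<12\delta/(7L^2)$. If $\delta/L=\cos(\pi/m)$ for an integer $m\ge3$, it converges linearly for all $0<\tau<2\delta/L^2$. If $\delta/L<\delta_0$, it can be unbounded for some $\tau<2\delta/L^2$.*

*Proof.* The convergence assertions follow from Theorem 3.1(a), (b).

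For the linear operator of Theorem 3.1(c), take $C=X$. Choose $\tau<2\delta/L^2$ and a unit vector $v$ such that $y=(I-\tau A)v$ has norm greater than one. The mapping $Gx=\langle x,j(y)\rangle v/\|y\|$ is nonexpansive. Starting from $x_0=y$, we obtain $x_n=\|y\|^ny$. $\square$
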